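\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rej}{\mathrm{rej}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\Lap}{\mathrm{Lap}}
\renewcommand{\Pr}{\mathbb{P}}

\title{Differentially Private Language Generation with Breadth:\\ Countability and the Exact Price of Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mehrotra, Velegkas, Yu, and Zhou showed that every countable collection of languages can be generated in the limit under differential privacy. They asked how privacy interacts with breadth, what happens for uncountable collections, and whether weaker privacy notions help. We measure breadth by the share of the data that the generator's language contains, and we classify every collection by how broad a private generator that eventually stops hallucinating can be.

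The boundary is exactly countability. For \emph{every} uncountable collection, private generators suffer mode collapse. On some enumeration the share of the data they cover approaches zero along a subsequence, and on i.i.d.\ data their missed mass decays arbitrarily slowly. This also holds for R\'enyi and concentrated privacy, and for approximate privacy with summable $\delta$. It is false without privacy.

For every countable collection, an $\eps$-private generator in the continual release model covers all but $(1+o(1))\ln(n)/\eps$ of the first $n$ adversarial examples. On i.i.d.\ data, its expected missed mass can be made $(1+o(1))\ln\ln(n)/(\eps n)$. Both bounds are optimal, including the constant, for every countable collection outside an explicit easier class. In the i.i.d.\ model, that class is given by Angluin's condition.
\end{abstract}

\section{Introduction}

A language model trained on sensitive text faces three demands. It should produce only valid text, it should be able to produce most of the valid text that occurs, and it should reveal little about any single training record. This paper determines when all three can be met.

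We work in the framework of Kleinberg and Mullainathan \cite{KM24}. A target language $K$ is chosen from a known collection $\cL$. A generator sees a stream of strings from $K$ and must eventually produce only new strings of $K$. This is possible for every countable collection \cite{KM24} and for many uncountable ones \cite{LRT25,LHJG26b}. Mehrotra, Velegkas, Yu, and Zhou \cite{MVYZ26} proved that, for countable collections, it remains possible when the whole infinite sequence of outputs must be $\eps$-differentially private ($\eps$-DP).

Their generator meets the first and third demands. It draws from an intersection of candidate languages, and it keeps intersecting for as long as the result is infinite. It may therefore cover a negligible part of the target, a failure known as \emph{mode collapse}. The same paper proposes three directions for further work: breadth, uncountable collections, and relaxed notions of privacy. These meet in one question.

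\begin{center}
\fbox{\parbox{0.9\linewidth}{\textbf{Q:} \emph{Given an arbitrary collection $\cL$, how much of the data can a private generator cover without hallucinating?}}}
\end{center}

To make this precise, let $G_n$ be the set of strings that the generator is prepared to produce after seeing $x_1,\dots,x_n$. The generator is \emph{valid} if, almost surely, $G_n\subseteq K$ for all large $n$. We measure breadth by recall. In the \emph{online} model, an adversary enumerates $K$ without repetitions, and we count the rejected examples. In the \emph{stochastic} model, the examples are i.i.d.\ from a distribution $D$ with support $K$, and we take the expected missed mass:
\[
\rej_n=|\{t\le n: x_t\notin G_n\}|,\qquad \miss_n(D)=\E\big[D(\{x:x\notin G_n\})\big].
\]

\subsection{Our Contributions}

All of our algorithms satisfy pure $\eps$-DP under continual release. Our lower bounds allow more. In $(\eps,\delta)$-DP, the $t$-th record has its own additive slack $\delta_t$, and we assume $\sum_t\delta_t<\infty$. This is the infinite-stream form of the usual requirement $\delta\ll1/n$. \emph{Weak privacy} (Definition~\ref{def:privacy}) includes this notion as well as R\'enyi and concentrated DP.

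The first result shows that countability, which is only a sufficient condition in \cite{KM24,MVYZ26}, becomes necessary once privacy and breadth are both required.

\begin{theorem}[Private Generation with Breadth]\label{thm:main}
For every collection $\cL$ and every $\eps>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cL$ is countable.
\item[(ii)] Some valid $\eps$-DP online generator has $\rej_n/n\to0$ almost surely, on every enumeration of every $K\in\cL$.
\item[(iii)] Some valid weakly private online generator has $\limsup_n\E[\rej_n]/n<1$, on every enumeration of every $K\in\cL$.
\item[(iv)] For some function $R(n)\to0$, some valid weakly private stochastic generator has the following property: for every $D$ with support in $\cL$, $\miss_n(D)\le R(n)$ for all large $n$.
\end{enumerate}
\end{theorem}

The theorem makes no structural or measurability assumption on $\cL$. Its negative part holds even if each $G_n$ may contain finitely many invalid strings.

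For an example, take the languages $\{q\in\mathbb{Q}:q\le a\}$ for real $a>0$. Outputting the negative rationals is valid and perfectly private. Outputting $\{q:q\le\max_{t\le n}x_t\}$ is valid, rejects no example, and misses mass at most $1/(n+1)$. So privacy and breadth are each easy to obtain for this collection, yet by Theorem~\ref{thm:main} they cannot be obtained together.

\paragraph{The online model.}
We next determine the exact cost of privacy. Call $K,L\in\cL$ a \emph{crossing pair} if both $K\cap L$ and $K\setminus L$ are infinite.

\begin{theorem}[Online Trichotomy]\label{thm:online}
Let $\cL$ be a collection and let $\eps>0$.
\begin{enumerate}
\item[(a)] Suppose $\cL$ is countable and has no crossing pair. For every nonnegative nondecreasing $f\to\infty$, some valid $\eps$-DP generator almost surely has $\rej_n\le f(n)$ for all large $n$.
\item[(b)] Suppose $\cL$ is countable and has a crossing pair. Some valid $\eps$-DP generator satisfies, almost surely on every enumeration,
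\[
\limsup_{n\to\infty}\frac{\rej_n}{\ln n}\le\frac1\eps .
\]
Conversely, for every valid $(\eps,\delta)$-DP generator with summable $\delta$ and every $\eta>0$, there is an enumeration on which this limit superior is at least $1/\eps$ with probability at least $1-\eta$. If $\delta=0$, the probability is $1$.
\item[(c)] Suppose $\cL$ is uncountable. Every valid weakly private generator has $\limsup_n\E[\rej_n]/n=1$ on some enumeration of some $K\in\cL$.
\end{enumerate}
\end{theorem}

\paragraph{The stochastic model.}
With i.i.d.\ data, the cost of privacy is an iterated logarithm.

\begin{theorem}[Stochastic Trichotomy]\label{thm:stoch}
Let $\cL$ be a collection and let $\eps>0$. Below, $D$ ranges over distributions whose support is in $\cL$.
\begin{enumerate}
\item[(a)] Suppose $\cL$ is countable and satisfies Angluin's condition. For every $f(n)=o(n)$, some valid $\eps$-DP generator has $\miss_n(D)=O_D(e^{-f(n)})$ for every $D$.
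\item[(b)] Suppose $\cL$ is countable and violates Angluin's condition. Then
\[
\min_{\text{valid $\eps$-DP generators}}\ \max_D\ \limsup_{n\to\infty}\ \frac{n\cdot\miss_n(D)}{\ln\ln n}=\frac1\eps .
\]
The value is the same for $(\eps,\delta)$-DP generators with summable $\delta$.
\item[(c)] Suppose $\cL$ is uncountable. For every valid weakly private generator and every $R(n)\to0$, some $D$ has $\miss_n(D)>R(n)$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

Part (a) is essentially due to \cite[Theorem 1.6 and Remark 1.7]{MVYZ26}, and we include a short proof to complete the classification. Part (b) covers, for instance, the infinite regular languages and the infinite context-free languages. Its algorithm eventually outputs only members of $\cL$, and its bound on the missed mass is uniform over all distributions and all countable collections. Without privacy, $\ln\ln n$ can be replaced by any function tending to infinity (Remark~\ref{rem:nonprivate}).

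\begin{remark}[Unseen Strings]
All of our generators almost surely output infinite sets from some time on. As in \cite[Lemma 4.1]{MVYZ26}, draw $w_n$ uniformly from the first $n^3$ strings of $G_n$. It has already appeared in the stream with probability at most $n^{-2}$. By the Borel--Cantelli lemma, $w_n\in K\setminus\{x_1,\dots,x_n\}$ for all large $n$. Hence Theorem~\ref{thm:online} strengthens \cite[Theorem 1.1]{MVYZ26}.
\end{remark}

\begin{remark}[Summability Is Needed]
If $\sum_t\delta_t=\infty$, a $(0,\delta)$-DP algorithm may publish record $t$ with probability $\delta_t$, and so publish infinitely many records. Applying the maximum rule of the example above to the published records gives a distribution-free rate. Thus Theorem~\ref{thm:stoch}(c) fails for every non-summable $\delta$.
\end{remark}

\subsection{Related Works}

\paragraph{Private generation.}
The closest work is \cite{MVYZ26}, whose two input models and privacy model we use. Li, Han, Jiang, and Gao \cite{LHJG26a} study one-shot private identification and generation for countable collections in an agnostic model. Their identification risk is the missed mass, but their output need not lie inside the target. Wang and Ye \cite{WY26} characterize uniform generation under approximate DP for arbitrary collections, with no requirement of breadth.

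\paragraph{Breadth.}
Covering the target exactly, or up to finitely many strings, is governed by variants of Angluin's condition \cite{Ang80,KMV25,KMV26,CP25}. Kleinberg and Wei \cite{KW25} measure density in a fixed ordering of the target, and Peale, Raman, and Reingold \cite{PRR25} compare the output with the empirical data. Our missed mass is the error in one-sided learning from positive examples \cite{Nat87}, and our rates are universal in the sense of \cite{BHM21}.

Privacy gives a reason to measure breadth against the data. Suppose $L\subset K$ has density zero in $K$. Section~\ref{sec:onlinelb} constructs an enumeration of $K$ on which a valid $\eps$-DP generator for $\{L,K\}$ has $G_n\subseteq L$ infinitely often. So a positive density for all late outputs is unattainable already for two languages.

\paragraph{Techniques from privacy and sequential analysis.}
The use of Ramsey's theorem against private learners is due to Alon, Livni, Malliaris, and Moran \cite{ALMM19}, following the lower bound of \cite{BNSV15} for thresholds. Lemma~\ref{lem:order} is a form of their argument in which the total loss is only $\sum_t\delta_t$, whatever $\eps$ is. Logarithmic lower bounds for continual counting and threshold monitoring appear in \cite{DNPR10,CLN24}. Our algorithms use the sparse vector technique for monotone counts \cite{DNRR15,LSL17}, the $\ell_\infty$ mechanism \cite{HT10,SU16}, and the critical languages of \cite{KM24}. The iterated logarithm arises for a similar reason as in Farrell's bound for sequential tests \cite{Far64}.

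\section{Technical Overview}

\subsection{Uncountable Collections (Theorem~\ref{thm:main})}
Guarantees in the limit have no uniform sample size, so finite-sample lower bounds do not apply directly. We first localize them. Each target has a finite object, either a prefix or a rational ball of distributions, on which the guarantees hold uniformly. There are only countably many such objects, so uncountably many targets share one.

Among these targets we find strings $z_1,z_2,\dots$ such that a generator trained on earlier strings must reject the next one, since that string lies outside another possible target. A non-private generator can accept the strings that precede its training examples and reject those that follow. A private one cannot, because the point where acceptance stops would reveal an example. After passing to a subsequence, it must reject nearly everything.

\subsection{The Online Model (Theorem~\ref{thm:online})}
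The generator must discard a language soon after the data leave it, but it may discard the target only finitely often. Monitoring each candidate separately would split the privacy budget among a growing number of languages. We instead monitor one count: the number of records outside the current output. This monitor receives almost the whole budget. When it raises an alarm, a cheap audit finds the languages responsible. Audits are so rare that their error is $o(\ln n)$.

For the lower bound, we place a burst of about $\ln(n)/\eps$ records from $K\setminus L$ in a window where the generator is unlikely to leave $L$. We repeat this infinitely often within a single enumeration.

\subsection{The Stochastic Model (Theorem~\ref{thm:stoch})}
Independent data arrive at a steady rate, so only about $\ln n$ time scales need to be monitored, in place of $n$ time steps. False alarms must be summable over these scales, which leads to the threshold $\ln\ln(n)/\eps$. To pay this amount only once, we add $\ell_\infty$ noise jointly to all candidates and output a single critical language. For the lower bound, we find a scale at which the generator is unlikely to start accepting a new string. We then give that string a mass just too small to be noticed at this scale.

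\section{Model and Preliminaries}

\paragraph{Notation.}
The universe $\cX$ is countable and has a fixed enumeration. A \emph{language} is an infinite subset of $\cX$, and a \emph{collection} is any nonempty family of languages. A countable collection is listed as $L_1,L_2,\dots$, with repetitions if it is finite. An \emph{enumeration} of $K$ lists each string of $K$ exactly once.

\subsection{Generation with Breadth}
A generator maps $x_1,\dots,x_n$ and a random seed measurably to a set $G_n\in\{0,1\}^{\cX}$. The same seed is used at all times. We write $\Pr_x$ for the law of the transcript $(G_1,G_2,\dots)$ on the stream $x$, and $\Pr_D$ for its law on an i.i.d.\ stream from $D$. The law of $(G_1,\dots,G_n)$ depends only on $x_1,\dots,x_n$. We refer to this as \emph{causality}.

\begin{definition}[Validity]
A generator is \emph{valid} for $\cL$ if, for every $K\in\cL$ and every input for $K$, almost surely $G_n\subseteq K$ for all large $n$. An input for $K$ is an enumeration of $K$ in the online model, and an i.i.d.\ stream from a distribution with support $K$ in the stochastic model.
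\end{definition}

\begin{definition}[Angluin's Condition \cite{Ang80}]
A \emph{tell-tale} for $K\in\cL$ is a finite $T\subseteq K$ such that no $L\in\cL$ satisfies $T\subseteq L\subsetneq K$. The collection satisfies \emph{Angluin's condition} if each of its languages has a tell-tale.
\end{definition}

\subsection{Differential Privacy and Continual Release}

\begin{definition}[Privacy; cf.\ \cite{DMNS06,DNPR10}]\label{def:privacy}
Let $\delta=(\delta_t)_{t\ge1}$ be nonnegative. A generator is \emph{$(\eps,\delta)$-DP} if
\[
\Pr_x(E)\le e^\eps\,\Pr_{x'}(E)+\delta_t
\]
for every event $E$ of the transcript and all streams $x,x'$ that differ only at time $t$. It is \emph{$\eps$-DP} if this holds with $\delta=0$. It is \emph{weakly private} if there is a summable $\delta$ such that, for every $\gamma>0$, it is $(\eps_\gamma,(\delta_t+\gamma)_t)$-DP for some finite $\eps_\gamma\ge0$.
\end{definition}

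R\'enyi DP of order $\alpha>1$ with parameter $\eps$ implies weak privacy, with $\delta=0$ and $\eps_\gamma=\eps+\ln(1/\gamma)/(\alpha-1)$ \cite[Proposition 3]{Mir17}. Concentrated DP \cite{BS16} implies R\'enyi DP by definition.

Write $\delta(J)=\sum_{t\in J}\delta_t$ and $\Delta=\sum_t\delta_t$. Suppose $x$ and $x'$ differ only on $J=\{t_1<\dots<t_r\}$. Changing these entries in increasing order gives the group privacy bound
\begin{equation}\label{eq:group}
\Pr_x(E)\le e^{\eps r}\Pr_{x'}(E)+\sum_{i=1}^re^{\eps(i-1)}\delta_{t_i}\le e^{\eps r}\big(\Pr_{x'}(E)+\delta(J)\big).
\end{equation}
Appendix~\ref{app:prelim} lists the other standard facts that we use.

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:online}}

Theorem~\ref{thm:main} follows from the two trichotomies. Their upper bounds show that (i) implies (ii) and (iv). Bounded convergence shows that (ii) implies (iii). Their parts (c) show that each of (iii) and (iv) implies (i). We prove both parts (c) first, and then the rest of Theorem~\ref{thm:online}. The rest of Theorem~\ref{thm:stoch} is proved in Appendix~\ref{app:proofs}.

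\subsection{Proof of Theorems~\ref{thm:online}(c) and~\ref{thm:stoch}(c) (Uncountable Collections)}

The first lemma uses uncountability to find strings that a generator must reject.

\begin{lemma}\label{lem:escape}
Let $\cF$ be an uncountable collection and let $\eta>0$. For each finite $T\subseteq\cX$, let $\cR(T)$ be a finite family of random subsets of $\cX$. Suppose that
\[
\Pr(Y\setminus K\text{ is infinite})\le\eta\qquad\text{whenever }T\subseteq K\in\cF\text{ and }Y\in\cR(T).
\]
Then there are $K\in\cF$ and distinct $z_1,z_2,\dots\in K$ such that $\Pr(z_b\in Y)\le2\eta$ for all $b$ and all $Y\in\cR(\{z_1,\dots,z_{b-1}\})$.
\end{lemma}

\begin{proof}
We claim that some $K\in\cF$ has the following property: every finite $T\subseteq K$ is contained in some $K'\in\cF$ with $K\setminus K'$ infinite. Otherwise, each $K\in\cF$ has a finite $T_K\subseteq K$ such that $K\setminus K'$ is finite whenever $T_K\subseteq K'\in\cF$. Two languages with the same set $T_K$ then have finite symmetric difference. There are countably many finite sets, and each language has countably many finite variants. So $\cF$ would be countable.

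Fix such a $K$. Given $T=\{z_1,\dots,z_{b-1}\}$, choose $K'$ as above and list $K\setminus K'$ as $y_1,y_2,\dots$. For each $Y\in\cR(T)$, the reverse Fatou lemma gives
\[
\limsup_a\Pr(y_a\in Y)\le\Pr(Y\setminus K'\text{ is infinite})\le\eta .
\]
Since $\cR(T)$ is finite, we can take $z_b=y_a$ for a large $a$. This string is new because $T\subseteq K'$.
\end{proof}

The second lemma says that a private algorithm cannot favor strings that precede its input over strings that follow it.

\begin{lemma}\label{lem:order}
Let $M$ map $\cX^m$ to random subsets of $\cX$, and let $d_1,\dots,d_m\ge0$. Suppose that for every $\gamma>0$ there is a finite $\eps_\gamma$ such that
\[
\Pr(M(u)\in E)\le e^{\eps_\gamma}\Pr(M(u')\in E)+d_t+\gamma
\]
for all events $E$ and all $u,u'$ that differ only in coordinate $t$. Let $\eta>0$. Then every sequence of distinct strings $z_1,z_2,\dots$ has an infinite subsequence $H$ such that
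\[
\Pr(z\in M(u))\le\Pr(z'\in M(u))+\sum_{t=1}^md_t+\eta
\]
whenever $z,u_1,\dots,u_m\in H$ are distinct and $z'\in H$ comes after all of $u_1,\dots,u_m$.
\end{lemma}

\begin{proof}
Order the strings by their position in the sequence. Put $F(z,u)=\Pr(z\in M(u))$ and $\kappa=\eta/(m+1)$. Color each set of $m+1$ strings by the values of $\lfloor F/\kappa\rfloor$ on its $(m+1)!$ arrangements. Ramsey's theorem gives an infinite homogeneous subsequence $H$. For an order type $\pi$ of tuples $(z,u_1,\dots,u_m)$ with distinct entries, let $F_\pi$ be the supremum of $F$ over the tuples from $H$ of that type. Every such tuple has $F_\pi-\kappa\le F\le F_\pi$.

Suppose $z$ is immediately below $u_t$ in $\pi$, and let $\pi'$ be obtained by exchanging the two. We claim that
\begin{equation}\label{eq:swap}
F_\pi\le F_{\pi'}+d_t+\kappa .
\end{equation}
The lemma follows by moving $z$ to the top. It passes each $u_t$ at most once, and one more $\kappa$ is lost in comparing the final supremum with $F(z',u)$.

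To prove \eqref{eq:swap}, fix $\gamma>0$ and an integer $h\ge1$. Choose the entries $u_s$, $s\ne t$, from $H$ in the order prescribed by $\pi$. Space them so that the gap reserved for $z$ and $u_t$ contains strings
\[
y_1<v_1<y_2<v_2<\dots<y_{2^h}<v_{2^h}
\]
of $H$. Let $u^{(a)}$ be the resulting tuple with $u_t=v_a$.

For a dyadic interval $I\subseteq\{1,\dots,2^h\}$ and a set $Y$, let $\phi_I(Y)$ be the fraction of $a\in I$ with $y_a\in Y$. If $I$ has left half $I^-$ and right half $I^+$, put $\psi_I=\phi_{I^-}-\phi_{I^+}$. Then
\[
\tfrac14\psi_I^2=\tfrac12\big(\phi_{I^-}^2+\phi_{I^+}^2\big)-\phi_I^2 .
\]
Average this identity within each of the $h$ dyadic levels and sum over the levels. The right side telescopes to $\phi-\phi^2\le1/4$, where $\phi$ is the fraction for the whole interval. Taking expectations over $Y=M(u^{(1)})$, we find an interval $I$ with $\E\big[\psi_I(M(u^{(1)}))^2\big]\le1/h$.

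Let $a$ be the last index of $I^-$. The tuple $(y_b,u^{(a)})$ has type $\pi$ for $b\in I^-$ and type $\pi'$ for $b\in I^+$. The privacy inequality extends from events to $[0,1]$-valued functions, and we apply it to $\max\{\psi_I,0\}$. This gives
\[
F_\pi-\kappa-F_{\pi'}\le\E\big[\psi_I(M(u^{(a)}))\big]\le e^{\eps_\gamma}h^{-1/2}+d_t+\gamma .
\]
Letting $h\to\infty$ and then $\gamma\to0$ proves \eqref{eq:swap}.
\end{proof}

In the next two proofs, $\delta$ and $\eps_\gamma$ are the parameters of weak privacy. We use validity only through its consequence $\Pr(G_n\setminus K\text{ is infinite})\to0$.

\begin{proof}[Proof of Theorem~\ref{thm:online}(c)]
Suppose that $\liminf_n\E[n-\rej_n]/n>0$ on every enumeration of every $K\in\cL$.

\paragraph{Step 1: Localization.}
We use a locking sequence argument in the style of \cite{BB75}. For rational $c\in(0,1)$, put $\eta_c=c\,e^{-\eps_{c/8}}/32$. Let $\sigma$ be a finite sequence of distinct strings of $K$. Say that $(c,\sigma)$ \emph{locks} $K$ if $\sum_{t>|\sigma|}\delta_t\le\eta_c$ and every duplicate-free extension of $\sigma$ within $K$, of any length $n>|\sigma|$, satisfies
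\begin{equation}\label{eq:lock}
\E[n-\rej_n]\ge cn\qquad\text{and}\qquad\Pr(G_n\setminus K\text{ is infinite})\le\eta_c .
\end{equation}

Every $K\in\cL$ is locked by some pair. If not, run through the rationals $c\in(0,1)$, visiting each infinitely often. At each visit, append the first unused string of $K$, and keep doing so until the condition on $\delta$ holds. Then pass to an extension that violates \eqref{eq:lock}. The result is an enumeration of $K$ on which, for every $c$, \eqref{eq:lock} fails infinitely often. But our assumptions imply \eqref{eq:lock} for small $c$ and all large $n$.

There are countably many pairs, so one pair $(c,\sigma)$ locks uncountably many languages. Let $\cF$ consist of these languages with the strings of $\sigma$ removed, and write $\eta=\eta_c$.

\paragraph{Step 2: Collapse.}
Fix $n>2|\sigma|/c$ and put $m=n-|\sigma|$. Let $M(u)$ be the output $G_n$ on the input $(\sigma,u)$. Let $\cR(T)$ consist of the sets $M(u)$, where $u$ ranges over tuples of distinct strings of $T$. By \eqref{eq:lock}, Lemma~\ref{lem:escape} applies. Apply Lemma~\ref{lem:order} to the resulting sequence, with $d_t=\delta_{|\sigma|+t}$. We obtain an infinite subset $H$ of a member of $\cF$ such that
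\[
\Pr(z\in M(u))\le4\eta\qquad\text{for all distinct }z,u_1,\dots,u_m\in H.
\]
Fix a tuple $u$ of distinct strings of $H$ and a coordinate $t$. Let $u'$ be obtained by replacing $u_t$ with a new string of $H$. Then $\Pr(u_t\in M(u'))\le4\eta$, and weak privacy with $\gamma=c/8$ gives
\[
\Pr(u_t\in M(u))\le4\eta\,e^{\eps_{c/8}}+\eta+c/8<c/2 .
\]
On the input $(\sigma,u)$ we therefore have $\E[n-\rej_n]\le|\sigma|+cm/2<cn$. This contradicts \eqref{eq:lock}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}(c)]
Suppose that every $D$ with support in $\cL$ has $\miss_n(D)\le R(n)$ for all large $n$. Put $\eta=1/10$.

\paragraph{Step 1: Localization.}
Let $\mathcal P(K)$ be the space of distributions on $K$, with the total variation metric. Let $C_N$ be the set of $D\in\mathcal P(K)$ such that, for all $n\ge N$,
\[
\miss_n(D)\le R(n)\qquad\text{and}\qquad\Pr_D(G_n\setminus K\text{ is infinite})\le\eta .
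\]
These sets are closed, and their union contains every distribution with support $K$. By Baire's theorem (Appendix~\ref{app:prelim}), some $C_N$ contains a closed ball of rational radius $r\in(0,1)$. We may take its center $P$ to have finite support and rational masses. There are countably many triples $(N,P,r)$, so an uncountable $\cF\subseteq\cL$ shares one.

\paragraph{Step 2: Collapse.}
Choose $p\in(0,r]$ with $p\Delta\le\eta$, and then $n\ge N$ with $R(n)<p/2$. For $u\in\cX^n$, form a random input as follows. Independently for each $t$, its $t$-th entry is $u_t$ with probability $p$ and a draw from $P$ otherwise. Let $M(u)$ be the output $G_n$ on this input. Then $M$ satisfies the hypothesis of Lemma~\ref{lem:order} with $d_t=p\delta_t$.

For a finite nonempty set $S$, let $D_S=(1-p)P+p\,\mathrm{Unif}(S)$. If $u$ is uniform on $S^n$, then $M(u)$ has the law of $G_n$ under $D_S$. Let $\cR(T)$ consist of these random sets, one for each nonempty $S\subseteq T$. When $S\subseteq K\in\cF$, the distribution $D_S$ lies in the ball from Step 1, so Lemma~\ref{lem:escape} applies. Apply Lemma~\ref{lem:order} to the resulting sequence to obtain $H$.

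Choose a finite $S\subseteq H$ so large that independent uniform draws $z,u_1,\dots,u_n$ from $S$ are distinct with probability at least $1-\eta$. Choose $z'\in H$ after all of $S$. Averaging over the draws gives
\[
\Pr(z\in M(u))\le\eta+\Pr(z'\in M(u))+p\Delta+\eta\le5\eta=\tfrac12 .
\]
Hence $\miss_n(D_S)\ge p/2>R(n)$. This contradicts $D_S\in C_N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:online}(a) and (b) (Online Upper Bounds)}

For $k\ge2$, define
\[
N_k=2^{k^7},\qquad\eps_k=\Big(1-\frac1k\Big)\eps,\qquad\theta_k=\frac{\ln N_{k+1}}{\eps_k}+4k^6,\qquad h_k(v)=\min\{1,e^{\eps_kv}\}.
\]
Choose integers $1\le g_k\le k$ that tend to infinity so slowly that the following holds: whenever an intersection of some of $L_1,\dots,L_{g_k}$ is finite, it has fewer than $N_k/2$ strings.

\begin{algo}[Monitor and Audit]\label{alg:online}
Output $\cX$ before time $N_2$. Epoch $k\ge2$ consists of the times $N_k\le n<N_{k+1}$. At time $N_k$, set $A=\{1,\dots,g_k\}$ and open a phase.
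\begin{enumerate}
\item \emph{Audit.} To open a phase at time $n$, remove from $A$ each index $i$ with
\[
|\{t\le n:x_t\notin L_i\}|+\Lap(4k^4/\eps)>k^5,
\]
using fresh noise for each test. Set $U=\bigcap_{i\in A}L_i$, where the empty intersection is $\cX$. Set $s=0$, draw a fresh $\rho\sim\Lap(2k/\eps)$, and output $U$.
\item \emph{Monitor.} At each later time $n$ of the epoch, add one to $s$ if $x_n\notin U$. Then raise an alarm with probability $h_k(s-\theta_k-\rho)$. If there is no alarm, output $U$.
\item \emph{Alarm.} On an alarm, open a new phase at the same time $n$. If $k$ phases have already been opened in this epoch, instead output $\cX$ until the epoch ends.
\end{enumerate}
\end{algo}

\paragraph{Privacy analysis.}
Fix a finite horizon and a list of alarm times and audit verdicts up to that horizon. The list determines all the sets $A$ and $U$, and hence the outputs. Its probability is a product with one factor for each verdict and one for each phase. We bound the effect of changing one record in epoch $k$.

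Only audits in epochs $j\ge k$ see this record. Epoch $j$ has at most $j^2$ verdicts, so these factors contribute a privacy loss of at most
\[
\sum_{j\ge k}j^2\cdot\frac{\eps}{4j^4}\le\frac{\eps}{2k}.
\]
A record before time $N_2$ is seen only by audits, and its loss is at most $\eps/4$.

The record affects the counter of at most one phase. Name the two counter sequences $s,s'$ so that $s_r\le s'_r\le s_r+1$ at every time $r$ of the phase. If the phase ends with an alarm at time $n$, its factor is $\E_\rho[\Phi(s,\rho)]$, where
\[
\Phi(s,\rho)=h_k(s_n-\theta_k-\rho)\prod_{r<n}\big(1-h_k(s_r-\theta_k-\rho)\big)
\]
and the product runs over the monitored times of the phase. The function $h_k$ is nondecreasing and satisfies $h_k(v+1)\le e^{\eps_k}h_k(v)$. Therefore
\[
\Phi(s',\rho)\le e^{\eps_k}\Phi(s,\rho)\qquad\text{and}\qquad\Phi(s,\rho)\le e^{\eps_k}\Phi(s',\rho+1).
\]
The same inequalities hold for a phase that ends without an alarm, where only the product is present. Shifting $\rho$ by one changes its density by a factor of at most $e^{\eps/(2k)}$. The total loss is thus at most $\eps/(2k)+\eps_k+\eps/(2k)=\eps$.

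\paragraph{Utility analysis.}
Call epoch $k$ \emph{good} if every audit noise has absolute value at most $k^5$, every $\rho$ has absolute value at most $k^6$, and no alarm occurs while $s\le2k^6$. When $s\le2k^6$ and $|\rho|\le k^6$, the alarm probability is at most $e^{-\eps_kk^6}/N_{k+1}$. So the epoch fails to be good with probability at most
\[
k^2e^{-\eps k/4}+ke^{-\eps k^5/2}+e^{-\eps_kk^6}.
\]
This is summable, so almost surely all late epochs are good. Consider a good epoch with $g_k\ge i^\star$, where $K=L_{i^\star}$.

The index $i^\star$ has count zero and is never removed. At an alarm we have $s>2k^6$. Some $i\in A$ then has count above $2k^5$, and the next audit removes it. If a $k$-th phase is opened, it therefore has $A=\{i^\star\}$, so its counter stays at zero and it raises no alarm. Hence $G_n=U\subseteq K$ throughout the epoch, which proves validity.

After an audit, each surviving language excludes at most $2k^5$ of the records so far, so $U$ excludes at most $2k^6$. An alarm is certain once $s\ge\theta_k+k^6$. Throughout the epoch,
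\[
\rej_n\le\theta_k+3k^6=(1+o(1))\frac{\ln n}{\eps},
\]
because $k^7\ln2\le\ln n\le(k+1)^7\ln2$. This is the upper bound in (b). For large $k$, the set $U$ contains at least $n-\rej_n\ge N_k/2$ strings, so it is infinite by the choice of $g_k$.

For (a), let $B(g)$ be the sum of $|L_a\setminus L_b|$ over those $a,b\le g$ for which this number is finite. Let $g_k$ grow so slowly that also $B(g_k)\le f(N_k)$. In a late good epoch, each $i\in A$ has $K\cap L_i\supseteq U$ infinite. There is no crossing pair, so $K\setminus L_i$ is finite. Thus $\rej_n\le|K\setminus U|\le B(g_k)\le f(n)$. \qed

\subsection{Proof of Theorem~\ref{thm:online}(b) (Online Lower Bound)}\label{sec:onlinelb}

Fix a crossing pair $K,L$ and a valid $(\eps,\delta)$-DP generator with $\Delta<\infty$. Let $B$ be the event that $G_n\not\subseteq L$ for infinitely many $n$. We first show that the generator stays valid when part of $L$ is withheld. The proof refines the sparse editing argument of \cite[Theorem 1.5]{MVYZ26}.

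\begin{lemma}\label{lem:partial}
Every duplicate-free stream $y$ of strings of $L$ has $\Pr_y(B)=0$.
\end{lemma}

\begin{proof}
We first observe that a single late change barely affects the probability of $B$. Given any stream $y$ and $\beta>0$, choose $T$ and an event $B_0$ of the first $T$ outputs with $\Pr_y(B\triangle B_0)\le\beta$. Suppose $y'$ differs from $y$ only at a time $t>T$. Causality gives $\Pr_{y'}(B_0)=\Pr_y(B_0)$, and privacy gives $\Pr_{y'}(B\triangle B_0)\le e^\eps\beta+\delta_t$. Hence
\[
\Pr_{y'}(B)\ge\Pr_y(B)-(1+e^\eps)\beta-\delta_t .
\]

Now let $y$ be as in the lemma, and suppose $\Pr_y(B)>c>0$. Put $T_0=0$ and edit the stream in stages. At stage $j$, if the $j$-th string of $L$ is missing from the current stream, write it at one time after $T_{j-1}$. Choose this time so late that $B$ still has probability above $c$. Then choose $T_j>T_{j-1}$ beyond the position of the $j$-th string, and so large that
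\[
\Pr\big(G_n\not\subseteq L\text{ for some }n\in(T_{j-1},T_j]\big)>c .
\]
Later stages do not change the first $T_j$ entries. The limiting stream is an enumeration of $L$, and by causality it satisfies all of these inequalities. By the reverse Fatou lemma, $B$ has probability at least $c$ on it. This contradicts validity.
\end{proof}

Fix $\eta>0$. We build an enumeration of $K$ as a union of duplicate-free prefixes. If the strings of a prefix $\sigma$ that lie outside $L$ occur at times $t_1<\dots<t_r$, put
\[
\Lambda(\sigma)=\sum_{i=1}^re^{\eps(i-1)}\delta_{t_i}.
\]
We start from the empty prefix and maintain $\Lambda(\sigma)<\eta$. Stage $j=2,3,\dots$ has two steps.

\paragraph{Step 1: Return to $L$.}
Extend $\sigma$ to a duplicate-free stream $y$ using strings of $K\cap L$. Begin with the first unused one, and leave infinitely many unused. Replacing the entries at $t_1,\dots,t_r$ by distinct unused strings of $K\cap L$ gives a stream to which Lemma~\ref{lem:partial} applies. So $\Pr_y(B)\le\Lambda(\sigma)$ by \eqref{eq:group}. We can therefore choose $N>|\sigma|$ such that the time $\tau=\min\{n\ge N:G_n\not\subseteq L\}$ satisfies
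\[
\Pr_y(\tau<\infty)\le\Lambda(\sigma)+1/j .
\]

\paragraph{Step 2: Insert a burst.}
For a large integer $M\ge N$, put $m=\lfloor(1-1/j)\ln(M)/\eps\rfloor$. The range $(M,2M]$ contains $\lfloor M/m\rfloor$ disjoint intervals of length $m$. By averaging, one of them, $W$, satisfies
\begin{equation}\label{eq:window}
e^{\eps m}\big(\Pr_y(\tau\in W)+\delta(W)\big)\le M^{1-1/j}\,\frac{1+\Delta}{\lfloor M/m\rfloor}.
\end{equation}
The right side tends to zero as $M\to\infty$.

Let $n_j=\max W$. Let $\sigma'$ be the first $n_j$ entries of $y$, with the entries in $W$ replaced by the first $m$ unused strings of $K\setminus L$. Then $\Lambda(\sigma')\le\Lambda(\sigma)+e^{\eps(r+m)}\delta(W)$. By causality, the probability that $\tau$ precedes $W$ is unchanged. By \eqref{eq:group}, the new probability of $\tau\in W$ is at most the left side of \eqref{eq:window}. Taking $M$ large, we get
\[
\Lambda(\sigma')<\eta,\qquad\Pr_{\sigma'}(\tau\le n_j)\le\Lambda(\sigma)+\frac2j,\qquad m\ge\Big(1-\frac2j\Big)\frac{\ln n_j}{\eps}.
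\]
If $\tau>n_j$, then $G_{n_j}\subseteq L$, so the whole burst is rejected and $\rej_{n_j}\ge m$. Continue with $\sigma'$ in place of $\sigma$.

\medskip
Each stage uses the first unused string of $K\cap L$ and the first unused string of $K\setminus L$. So the union of the prefixes is an enumeration of $K$. By the reverse Fatou lemma, with probability at least $1-\eta$ we have $\rej_{n_j}\ge(1-2/j)\ln(n_j)/\eps$ for infinitely many $j$. If $\delta=0$, then $\Lambda=0$ and this probability is $1$. \qed

\section{Conclusion}

Validity, privacy, and breadth in the sense of recall can be achieved together exactly for countable collections. For these collections the cost of privacy is small, and we determined it to first order outside the two easy cases. It is $\ln(n)/\eps$ rejected examples against an adversary, and $\ln\ln(n)/(\eps n)$ missed mass on i.i.d.\ data. Summable additive slack changes neither constant. R\'enyi and concentrated privacy do not move the boundary at countability, but we have not determined their optimal rates for countable collections. Our algorithms are information-theoretic: they use inclusions between languages and the sizes of finite intersections. It would be useful to know which natural collections admit efficient versions.

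\appendix

\section{Additional Preliminaries}\label{app:prelim}

\paragraph{Events of the transcript.}
The reverse Fatou lemma states that $\Pr(E_j\text{ infinitely often})\ge\limsup_j\Pr(E_j)$. The events that depend on finitely many outputs form an algebra that generates all events of the transcript. So every event can be approximated by such events under any finite measure. In particular, it suffices to verify privacy on finite horizons.

\paragraph{Baire category.}
The space $\mathcal P(K)$ is complete in total variation. Finitely supported distributions with rational masses are dense in it. The distributions with support exactly $K$ form the intersection of the countably many dense open sets $\{D:D(x)>0\}$, $x\in K$. By Baire's theorem, this intersection meets every countable intersection of dense open sets. Equivalently, it cannot be covered by countably many closed sets with empty interior. For a fixed generator and a fixed $n$, both $\miss_n(D)$ and the probability of any event of $G_n$ are $(n+1)$-Lipschitz in $D$.

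\paragraph{Noise distributions.}
Adding $\Lap(b)$ to a count is $(1/b)$-DP, and $\Pr(|\Lap(b)|>v)=e^{-v/b}$. Let $Z\in\mathbb R^d$ have density proportional to $e^{-\eps\|z\|_\infty}$ \cite{HT10,SU16}. By the triangle inequality, adding $Z$ to a vector of $d$ counts is $\eps$-DP. The norm $\|Z\|_\infty$ has density proportional to $v^{d-1}e^{-\eps v}$, so it is a Gamma variable with shape $d$ and rate $\eps$. Such a variable $\Gamma$ has $\E[\Gamma]=d/\eps$ and $\E[e^{\lambda\eps\Gamma}]=(1-\lambda)^{-d}$ for $\lambda<1$. Shapes add under independent sums.

\section{Deferred Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:stoch}(b) (Stochastic Upper Bound)}

Put $t_0=1$, and for $j\ge1$ define
\[
w_j=2+\lfloor(\ln j)^{1/4}\rfloor,\qquad t_j=\Big\lceil\Big(1+\frac1{w_j}\Big)t_{j-1}\Big\rceil,\qquad\theta_j=\frac{\ln j+3w_j^3\ln w_j}{(1-1/w_j)\,\eps}.
\]
Block $j$ consists of the times in $(t_{j-1},t_j]$. For $j\ge w_j^2$, window $j$ is the union of the last $w_j^2$ blocks up to block $j$. Let $m_j$ be its number of records, and put $g_j=w_{j-w_j^2+1}$, which tends to infinity.

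We have $t_{j+1}/t_j\to1$ and $t_j/t_{j-w_j^2}\ge(1+1/w_j)^{w_j^2}\to\infty$. Also, $j\ln(1+1/w_j)\le\ln t_j\le j\ln2$. Hence, for $t_j\le n<t_{j+1}$,
\begin{equation}\label{eq:scales}
m_j=(1-o(1))\,n,\qquad\ln j=(1+o(1))\ln\ln n,\qquad\theta_j=(1+o(1))\frac{\ln j}{\eps}.
\end{equation}

\begin{algo}[Noisy Critical Language]
At the end of block $j$, count the records of this block outside $L_i$, for each $i\le w_j$. Add to this vector fresh noise $Z_j$ with density proportional to $e^{-\eps\|z\|_\infty}$.

For $i\le g_j$, call $L_i$ \emph{plausible} if its noisy counts over window $j$ sum to at most $\theta_j$. Following \cite{KM24}, call $L_i$ \emph{critical} if it is plausible and is contained in every plausible language of smaller index. At the times $t_j\le n<t_{j+1}$, output the critical language of largest index. If there is no window or no plausible language, output $\cX$.
\end{algo}

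\paragraph{Privacy.}
Each record enters at most one noisy vector, and the outputs are functions of these vectors. So the generator is $\eps$-DP.

\paragraph{Validity.}
Let $\Gamma_j$ be the sum of $\|Z_s\|_\infty$ over the blocks $s$ of window $j$. It bounds the error of every window count, and it is a Gamma variable of shape at most $w_j^3$. Markov's inequality for $e^{\lambda\eps\Gamma_j}$, with $\lambda=1-1/w_j$, gives
\[
\Pr(\Gamma_j>\theta_j)\le\frac{w_j^{-2w_j^3}}{j}\le\frac{e^{-(\ln j)^{3/4}}}{j}.
\]
This is summable. Almost surely, for all large $j$, we have $\Gamma_j\le\theta_j$, and so $K=L_{i^\star}$ is plausible.

Suppose $i<i^\star$ and $K\not\subseteq L_i$. Then $D(\cX\setminus L_i)>0$. By the strong law of large numbers and \eqref{eq:scales}, the true window count of $L_i$ eventually exceeds $2\theta_j$, so $L_i$ is not plausible. Thus $K$ is critical for all large $j$. The output is then a critical language of index at least $i^\star$, and so it is contained in $K$.

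\paragraph{Missed mass.}
Fix any distribution $D$ and a window $j$. Put $L_0=\cX$. For $0\le i\le g_j$, let $q_i=D(\cX\setminus L_i)$, and let $C_i\sim\mathrm{Bin}(m_j,q_i)$ be the true window count. The output index $I$ always satisfies $C_I\le\theta_j+\Gamma_j$. For every $\lambda>0$ and every $i$,
\[
\E\exp\big((1-e^{-\lambda})m_jq_i-\lambda C_i\big)\le1 .
\]
Summing over $i$ and applying Jensen's inequality, we get
\begin{equation}\label{eq:max}
(1-e^{-\lambda})\,m_j\,\E[q_I]\le\lambda\,\E[C_I]+\ln(g_j+1).
\end{equation}
With $\lambda=1/w_j$, this yields
\[
m_j\,\E[q_I]\le(1+o(1))\Big(\theta_j+\frac{w_j^3}{\eps}+w_j\ln(w_j+1)\Big)=(1+o(1))\frac{\ln j}{\eps}.
\]
By \eqref{eq:scales}, $\miss_n(D)\le(1+o(1))\ln\ln(n)/(\eps n)$. The $o(1)$ term depends on neither $D$ nor $\cL$. \qed

\begin{remark}[Without Privacy]\label{rem:nonprivate}
Let $g(n)\to\infty$, and call $L_i$ plausible if $i\le g(n)$ and $L_i$ contains all $n$ examples. Outputting the last critical language is valid by the same argument. Now $C_I=0$, so letting $\lambda\to\infty$ in \eqref{eq:max} gives $\miss_n(D)\le\ln(g(n)+1)/n$. The function $g$ may grow arbitrarily slowly.
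\end{remark}

\subsection{Proof of Theorem~\ref{thm:stoch}(b) (Stochastic Lower Bound)}

Fix a valid $(\eps,\delta)$-DP generator with $\Delta<\infty$. Write $\mathbf 1_z$ for the point mass at $z$.

\begin{lemma}\label{lem:hide}
Let $D$ have support $L\in\cL$, let $z\notin L$, and let $\gamma\in(0,1)$. There are arbitrarily large $n$ such that, with
\[
p=(1-\gamma)\frac{\ln\ln n}{\eps n}\qquad\text{and}\qquad D'=(1-p)D+p\,\mathbf 1_z,
\]
we have $\Pr_{D'}(z\in G_n)\le\gamma$.
\end{lemma}

\begin{proof}
By validity, there is an $N$ such that $\tau=\min\{n\ge N:z\in G_n\}$ satisfies $\Pr_D(\tau<\infty)\le\gamma/2$. The events $E_j=\{(j-1)!<\tau\le j!\}$ are disjoint. Since $\sum_j1/j$ diverges, $\Pr_D(E_j)\le1/j$ for infinitely many $j$. Take $n=j!$, and let $j\to\infty$ along these values. Note that $\ln\ln n=(1+o(1))\ln j$.

To sample $n$ records from $D'$, first sample them from $D$. Then overwrite with $z$ the entries in an independent random set $J$, which contains each time independently with probability $p$. The set $J$ meets the first $(j-1)!$ times with probability at most $pn/j=o(1)$. By causality,
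\[
\Pr_{D'}\big(\tau\le(j-1)!\big)\le\gamma/2+o(1).
\]
The mean of $|J|$ is $(1-\gamma+o(1))\ln(j)/\eps$, and its variance is no larger. By Chebyshev's inequality, $|J|\le(1-\gamma/2)\ln(j)/\eps$ with probability $1-o(1)$. Apply \eqref{eq:group} for each such $J$, and average over $J$ and the records. Since $\E[\delta(J)]\le p\Delta$,
\[
\Pr_{D'}(E_j)\le o(1)+j^{1-\gamma/2}\big(1/j+p\Delta\big)=o(1).
\]
Hence $\Pr_{D'}(z\in G_n)\le\Pr_{D'}(\tau\le n)\le\gamma$ for large $j$.
\end{proof}

Let $K\in\cL$ have no tell-tale. For $k\ge3$, define the open set
\[
O_k=\Big\{D\in\mathcal P(K):\ \miss_n(D)>\Big(1-\frac1k\Big)\frac{\ln\ln n}{\eps n}\ \text{ for some }n\ge k\Big\}.
\]
We show that $O_k$ is dense. A nonempty open set $V\subseteq\mathcal P(K)$ contains a distribution with a finite support $T$. Since $T$ is not a tell-tale, some $L\in\cL$ satisfies $T\subseteq L\subsetneq K$. A small perturbation gives $D\in V$ with support exactly $L$.

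Choose $z\in K\setminus L$, and choose $\gamma$ with $(1-\gamma)^2>1-1/k$. Apply Lemma~\ref{lem:hide} with $n\ge k$ so large that $D'\in V$. Then $\miss_n(D')\ge(1-\gamma)p$, so $D'\in O_k$.

By Baire's theorem, some $D$ with support exactly $K$ lies in every $O_k$. This $D$ satisfies
\[
\limsup_{n\to\infty}\frac{n\cdot\miss_n(D)}{\ln\ln n}\ge\frac1\eps,
\]
which completes the proof of part (b). \qed

\subsection{Proof of Theorem~\ref{thm:stoch}(a) (Collections with Tell-Tales)}

We may assume $f(n)\ge\sqrt n$. Let $T_i$ be a tell-tale for $L_i$. The \emph{test sets} of $L_i$ are $\cX\setminus L_i$ and the singletons $\{z\}$ for $z\in T_i$. List all test sets as $A_1,A_2,\dots$, in order of $i$.

Block $j$ consists of the $m=2^{j-1}$ times in $(2^{j-1},2^j]$. Since $f(n)=o(n)$, we can choose integers $d_j\to\infty$ so slowly that $\eps m/d_j^2\ge\max_{n<2^{j+1}}f(n)$ for all large $j$. For $s\le d_j$, count the records of block $j$ that lie in $A_s$, and add $\Lap(d_j/\eps)$. Declare $A_s$ \emph{present} if the result exceeds $m/d_j$, and \emph{absent} otherwise.

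At the times $2^j\le n<2^{j+1}$, output the first $L_i$ whose complement is declared absent and whose tell-tale singletons are all declared present. Output $\cX$ if there is none. Each record enters at most one block, so this generator is $\eps$-DP.

Fix $s$. For large $j$, the verdict on $A_s$ disagrees with the statement $D(A_s)>0$ with probability at most $e^{-\Omega(m)}+e^{-\eps m/d_j^2}$, by the Chernoff and Laplace tail bounds. Suppose that the finitely many verdicts for $L_1,\dots,L_{i^\star}$ are all correct, where $K=L_{i^\star}$. Then $L_{i^\star}$ qualifies. Any earlier $L_i$ that qualifies has $T_i\subseteq K\subseteq L_i$, and so equals $K$. Thus $\Pr_D(G_n\ne K)=O_D(e^{-f(n)})$. This bounds the missed mass, and validity follows from the Borel--Cantelli lemma. \qed

\end{document}
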